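# The exact range of strong duality for second-order symmetric duals with split cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gulati, Gupta and Ahmad observed that the proof of their strong duality theorem does not cover Devi's second-order symmetric dual pair, in which the gradient and the Hessian term are constrained separately. For closed convex cones $C_1\subseteq R^n$, $C_2\subseteq R^m$ with nonempty interiors, we show that the convexity-free assertion of that theorem (dual feasibility and equal objective values) extends to this pair if and only if $m=1$ or $C_2=R^m$. For every other cone we construct a smooth kernel that satisfies both derivative hypotheses and has a positive duality gap. The assertion is recovered for $C^2$ kernels when $C_2$ is pointed, the optimal pairs $(x,y)$ form a bounded set, and the Hessian in $y$ is nonsingular on that set. If $C_2\ne R^m$ is not pointed, the gap can persist even when the optimal pair is unique.

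*MSC:* 90C30; 90C46; 49N15

*Keywords:* Second-order symmetric duality; Duality gap; Copositivity; Pointed cones

## 1. Introduction

Symmetric duality associates with a kernel $k(x,y)$ two programs, each of which is the dual of the other. Dantzig et al. [3] proved strong duality for such a pair when $k$ is convex–concave and $\nabla_{yy}k$ is negative definite at the primal solution. Bazaraa and Goode [1] carried the theory over to convex cones.

Following the second-order duality of Mangasarian [9], Devi [4] added Hessian terms to this pair and constrained the gradient and the Hessian term separately. Gulati et al. [5] found that the strong duality proof in [4] treats these two constraints as one. They formulated a different Wolfe type pair and proved, without convexity, that a local primal solution $(\bar x,\bar y,\bar p)$ gives a dual feasible point $(\bar x,\bar y,0)$ of equal value [5, Theorem 3.2]. Their hypotheses are

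- (i) $\nabla_{yy}k(\bar x,\bar y)$ is nonsingular,
- (ii) $p^{\mathrm T}\nabla_y(\nabla_{yy}k(\bar x,\bar y)p)=0$ implies $p=0$.

They need (ii) only for $p=\bar p$. We require it for all $p$, which makes a counterexample stronger. In [5, Remark 3.1] they point out that neither proof works for Devi's pair, but they do not decide whether the assertion is true for it. Other work over cones has treated multiobjective and variational models [7,8]. We know of no answer to this question.

In this paper we answer it for every cone $C_2\subseteq R^m$ with nonempty interior. Under (i) and (ii), the outcome at a global solution is as follows.

| Cone $C_2$ | Arbitrary optimal solution | Unique optimal pair $(\bar x,\bar y)$ |
|---|---|---|
| $m=1$ or $C_2=R^m$ | strong duality | strong duality |
| pointed, $m\ge2$ | positive gap possible | strong duality |
| any other | positive gap possible | positive gap possible |

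None of the affirmative entries needs (ii). The one in the second row rests on a propagation property: a failure of strong duality at one solution produces further solutions at which it also fails. We also determine exactly which Hessians guarantee strong duality at all local solutions with $\bar p=0$, and which guarantee it at isolated ones.

The propagation property resembles ray termination in Lemke's method for copositive linear complementarity problems [2]. Our proof uses a perturbation argument and covers nonlinear kernels and nonpolyhedral cones.

## 2. Notations and preliminaries

Throughout, $C_1\subseteq R^n$ and $C_2\subseteq R^m$, with $n,m\ge1$, are closed convex cones with nonempty interiors, and $k:R^n\times R^m\to R$ is twice continuously differentiable. The polar of a cone $C$ is $C^\star=\{z:x^{\mathrm T}z\le0\text{ for all }x\in C\}$. We put $L=C_2\cap(-C_2)$ and call $C_2$ *pointed* if $L=\{0\}$. Every vector of $C_2^\star$ is orthogonal to $L$.

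**Definition 2.1.** A nonsingular symmetric $m\times m$ matrix $H$ is

- *admissible* if $Hp\in C_2^\star$ implies $p^{\mathrm T}Hp\le0$;
- *strictly admissible* if $Hp\in C_2^\star$ and $p\ne0$ imply $p^{\mathrm T}Hp<0$;
- *regular* if $Hp\in C_2^\star$ and $p\in L$ imply $p=0$.

**Remark 2.1.** Admissibility means that $-H^{-1}$ is copositive on $C_2^\star$. Sign conditions on cones of the form $\{p:Hp\in C_2^\star\}$ were studied by Han and Mangasarian [6]. Negative definite matrices are strictly admissible, and strictly admissible matrices are regular. If $C_2$ is pointed or equals $R^m$, then every nonsingular symmetric matrix is regular.

**Lemma 2.1.** *Let $H$ be admissible.*

(a) *If $Hp\in C_2^\star$ and $p^{\mathrm T}Hp=0$, then $p\in C_2$.*

(b) *If $H$ is also regular, then $H^{-1}d\in\operatorname{int}C_2$ for some $d\in C_2^\star$.*

**Proof.** (a) For $d\in C_2^\star$ and $t>0$,
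$$0\ge(Hp+td)^{\mathrm T}H^{-1}(Hp+td)=2t\,p^{\mathrm T}d+t^2d^{\mathrm T}H^{-1}d.$$
Hence $p^{\mathrm T}d\le0$, and so $p\in C_2^{\star\star}=C_2$.

(b) Otherwise the cones $H^{-1}C_2^\star$ and $\operatorname{int}C_2$ can be separated. This gives a nonzero $s\in C_2^\star$ such that $p=H^{-1}s$ satisfies $p^{\mathrm T}d\ge0$ for all $d\in C_2^\star$. Thus $-p\in C_2$. Taking $d=s$ and using admissibility, we get $p^{\mathrm T}Hp=0$. By (a), $p\in L$, contrary to regularity. □

We use the following standard form of the Fritz John conditions.

**Lemma 2.2.** *Let $Z$ be convex and let $z_0$ locally minimize $J$ on $\{z\in Z:Y(z)\in C_2\}$, where $J$ and $Y$ are differentiable at $z_0$. Then there is a nonzero $(\lambda,s)\in R_+\times C_2^\star$ such that*
$$s^{\mathrm T}Y(z_0)=0,\qquad (z-z_0)^{\mathrm T}\nabla(\lambda J+s^{\mathrm T}Y)(z_0)\ge0\quad\text{for all }z\in Z.$$

**Proof.** The convex set
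$$\{(J'(z_0)(z-z_0),\ Y(z_0)+Y'(z_0)(z-z_0)):z\in Z\}$$
misses $(-\infty,0)\times\operatorname{int}C_2$, since otherwise a short step towards some $z$ would be feasible and decrease $J$. Separation gives $(\lambda,s)$, and the choice $z=z_0$ gives $s^{\mathrm T}Y(z_0)=0$. □

## 3. Second-order symmetric duality with split constraints

Devi's pair, as displayed in [5, Remark 3.1], is the following.

*Primal* (P):
$$\begin{aligned}
&\text{Minimize}&&F(x,y,p)=k(x,y)-y^{\mathrm T}\nabla_yk(x,y)-\tfrac12p^{\mathrm T}\nabla_{yy}k(x,y)p\\
&\text{subject to}&&(x,y)\in C_1\times C_2,\quad \nabla_yk(x,y)\in C_2^\star,\quad \nabla_{yy}k(x,y)p\in C_2^\star .
\end{aligned}$$

*Dual* (D):
$$\begin{aligned}
&\text{Maximize}&&G(u,v,r)=k(u,v)-u^{\mathrm T}\nabla_xk(u,v)-\tfrac12r^{\mathrm T}\nabla_{xx}k(u,v)r\\
&\text{subject to}&&(u,v)\in C_1\times C_2,\quad -\nabla_xk(u,v)\in C_1^\star,\quad -\nabla_{xx}k(u,v)r\in C_1^\star .
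\end{aligned}$$

We say that *strong duality holds at* $(\bar x,\bar y,\bar p)$ if $(\bar x,\bar y,0)$ is feasible for (D) and $F(\bar x,\bar y,\bar p)=G(\bar x,\bar y,0)$. An *optimal pair* is the $(x,y)$ part of a global optimal solution of (P).

**Remark 3.1.** The Wolfe type primal of [5] drops $y\in C_2$, constrains only the sum $\nabla_yk+\nabla_{yy}k\,p$, and subtracts $y^{\mathrm T}\nabla_{yy}k\,p$ from $F$. It does not subsume (P). Take $C_1=C_2=R_+$ and $k=x^2-e^y$. Then (P) and (D) both have optimal value $-1$. The primal of [5] is unbounded, since its objective at the feasible point $(0,y,-1)$ is $-e^y/2$.

**Remark 3.2.** Let $(\bar x,\bar y,\bar p)$ be a local optimal solution of (P), and put $H=\nabla_{yy}k(\bar x,\bar y)$. Rescaling $\bar p$ preserves feasibility, so $\bar p^{\mathrm T}H\bar p=0$. In particular, a global solution remains optimal when $\bar p$ is replaced by $0$. If $\bar p=0$ and $H$ is nonsingular, then varying $p$ alone shows that $H$ is admissible.

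### 3.1. The duality results

The first result is the classical argument of [1,3], recorded for completeness.

**Theorem 3.1** (*Weak duality*). *If $k$ is convex in $x$ and concave in $y$, then $F(x,y,p)\ge G(u,v,r)$ for all feasible solutions of* (P) *and* (D).

**Proof.** The constraints and the semidefiniteness of the Hessians give the outer inequalities in
$$F\ge k(x,y)+(v-y)^{\mathrm T}\nabla_yk(x,y)\ge k(x,v)\ge k(u,v)+(x-u)^{\mathrm T}\nabla_xk(u,v)\ge G.$$
The inner ones are the gradient inequalities. □

No convexity is assumed from now on. Suppose that $\nabla_{yy}k(\bar x,\bar y)$ is nonsingular, and put $\bar w=\nabla_yk(\bar x,\bar y)$. Near this point the equation $w=\nabla_yk(x,y)$ has a $C^1$ solution $y=\hat y(x,w)$. The partial Legendre transform
$$\psi(x,w)=k(x,\hat y(x,w))-w^{\mathrm T}\hat y(x,w)$$
satisfies $\nabla_x\psi=\nabla_xk(x,\hat y)$ and $\nabla_w\psi=-\hat y$. Hence $\psi$ is $C^2$ and $\nabla_{ww}\psi=-(\nabla_{yy}k)^{-1}$. With $q=\nabla_{yy}k\,p$, problem (P) locally becomes
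$$\begin{aligned}
&\text{Minimize}&&\psi(x,w)+\tfrac12q^{\mathrm T}\nabla_{ww}\psi(x,w)q\\
&\text{subject to}&&x\in C_1,\quad w,q\in C_2^\star,\quad \hat y(x,w)\in C_2 .
\end{aligned}\tag{3.1}$$

For vectors $a,b$ such that
$$\bar x+a\in C_1,\qquad \bar w+b\in C_2^\star,\tag{3.2}$$
define
$$\gamma(y)=a^{\mathrm T}\nabla_xk(\bar x,y)-b^{\mathrm T}y.$$
Thus $\gamma(\bar y)$ is the derivative of $\psi$ at $(\bar x,\bar w)$ in the direction $(a,b)$.

**Lemma 3.1** (*Propagation*). *Let $(\bar x,\bar y,0)$ be a local optimal solution of* (P) *with $H=\nabla_{yy}k(\bar x,\bar y)$ regular. Suppose that $\gamma(\bar y)<0$ for some $a,b$ satisfying* (3.2). *Then every neighbourhood of $\bar y$ contains a point $y$ such that $(\bar x,y,0)$ is feasible and*
$$F(\bar x,y,0)=F(\bar x,\bar y,0),\qquad \nabla_yk(\bar x,y)-\bar w\in C_2^\star\setminus\{0\},\qquad\gamma(y)\le\gamma(\bar y).$$

**Proof.** Choose $c$ so that the closed unit ball about $c$ lies in $C_2$, and put $\ell(\omega)=-c^{\mathrm T}\omega$. Then $\ell(\omega)\ge\|\omega\|$ on $C_2^\star$, so
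$$B_\rho=\{(t,\omega):0\le t\le\rho,\ \omega\in C_2^\star,\ \ell(\omega)\le\rho\}$$
is compact. Near the origin define
$$g(t,\omega)=\psi(\bar x+ta,\bar w+tb+\omega)-\psi(\bar x,\bar w),\qquad y(t,\omega)=-\nabla_\omega g,\qquad M=\nabla_{\omega\omega}g.$$
Writing $g_t=\partial g/\partial t$, we have $g_t(0,\omega)=\gamma(y(0,\omega))$.

By continuity and local optimality in (3.1), there are $\rho_0\in(0,1]$ and $\delta>0$ with the following properties. On $B_{\rho_0}$ we have $g_t\le\gamma(\bar y)/2<0$. At points of $B_{\rho_0}$ where $y(t,\omega)\in C_2$, we have $g+\frac12q^{\mathrm T}Mq\ge0$ for all $q\in C_2^\star$ with $\ell(q)\le\delta$. Put $\kappa=2/\delta^2$. Rescaling $q$ shows that, at these points,
$$g\ge0,\qquad q^{\mathrm T}Mq\ge-\kappa\,g\,\ell(q)^2\quad\text{for all }q\in C_2^\star.\tag{3.3}$$

By Remark 3.2 and Lemma 2.1(b), there is, after rescaling, a vector $d\in C_2^\star$ with $H^{-1}d-c\in\operatorname{int}C_2$. Let $A=1+|\bar y^{\mathrm T}d|$, and fix any $\rho\in(0,\rho_0]$ with $\kappa A\rho<1$. For $\varepsilon>0$ put
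$$\begin{aligned}
\pi(t,\omega)&=\max\{g_t(t,\omega)-\gamma(\bar y),\,0\},\\
J_\varepsilon(t,\omega)&=g+t^2+\tfrac12\pi^2+\tfrac12\varepsilon(\rho-\ell(\omega))^2,\\
Y_\varepsilon(t,\omega)&=y(t,\omega)-\varepsilon(\rho-\ell(\omega))c .
\end{aligned}$$
Both $J_\varepsilon$ and $Y_\varepsilon$ are $C^1$. Consider the problem
$$\text{Minimize }J_\varepsilon\quad\text{subject to }(t,\omega)\in B_\rho,\ \ Y_\varepsilon(t,\omega)\in C_2.\tag{3.4}$$
Its feasible points satisfy $y(t,\omega)\in C_2$, and hence (3.3).

At the point $(0,\varepsilon\rho d)$ we have $\pi=O(\varepsilon)$ as $\varepsilon\to0$, and so
$$Y_\varepsilon=\bar y+\varepsilon\rho(H^{-1}d-c)+o(\varepsilon),\qquad J_\varepsilon=\varepsilon\rho\left(\tfrac12\rho-\bar y^{\mathrm T}d\right)+o(\varepsilon).$$
For small $\varepsilon$ this point is therefore feasible, with $J_\varepsilon\le A\rho\varepsilon$. Consequently (3.4) has a minimizer $(t_\varepsilon,\omega_\varepsilon)$, at which
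$$g\ge0,\qquad g+t^2+\tfrac12\pi^2\le A\rho\varepsilon.\tag{3.5}$$
Since $g_{tt}$ is bounded on $B_\rho$, for small $\varepsilon$ we have $t_\varepsilon<\rho$ and, at the minimizer,
$$\partial_tJ_\varepsilon=g_t+2t+\pi g_{tt}<0.\tag{3.6}$$

We claim that $\ell(\omega_\varepsilon)=\rho$. If not, both upper bounds defining $B_\rho$ are inactive, and Lemma 2.2 applies with $Z=R_+\times C_2^\star$. Let $(\lambda,s)$ be its multipliers, and note that
$$\nabla_\omega J_\varepsilon=-Y_\varepsilon+\pi\nabla_\omega g_t,\qquad \partial_tY_\varepsilon=-\nabla_\omega g_t,\qquad \nabla_\omega Y_\varepsilon=-M-\varepsilon cc^{\mathrm T}.$$
The directions $(1,0)$ and $(0,s)$, together with $s^{\mathrm T}Y_\varepsilon=0$, give
$$s^{\mathrm T}\nabla_\omega g_t\le\lambda\,\partial_tJ_\varepsilon,\tag{3.7}$$
$$s^{\mathrm T}Ms+\varepsilon\ell(s)^2\le\lambda\pi\,s^{\mathrm T}\nabla_\omega g_t.\tag{3.8}$$
If $s=0$, then $\lambda>0$ and (3.7) contradicts (3.6). Thus $s\ne0$. By (3.6) and (3.7), the right side of (3.8) is nonpositive. By (3.3) and (3.5), its left side is at least $\varepsilon(1-\kappa A\rho)\ell(s)^2>0$. This contradiction proves the claim.

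Let $\varepsilon\to0$ along a sequence for which $\omega_\varepsilon\to\omega$. Then $\omega\in C_2^\star$, $\ell(\omega)=\rho$ and, by (3.5),
$$y(0,\omega)\in C_2,\qquad g(0,\omega)=0,\qquad\pi(0,\omega)=0.$$
Hence $y=y(0,\omega)$ has the required properties. It is arbitrarily close to $\bar y$ when $\rho$ is small. □

**Theorem 3.2** (*Strong duality*). *Let $(\bar x,\bar y,\bar p)$ be a global optimal solution of* (P), *or a local optimal solution with $\bar p=0$. Put $H=\nabla_{yy}k(\bar x,\bar y)$ and*
$$S=\{y:(\bar x,y,0)\text{ is feasible and }F(\bar x,y,0)=F(\bar x,\bar y,0)\}.$$
*Then strong duality holds at $(\bar x,\bar y,\bar p)$ under each of the following conditions:*

(a) *$H$ is strictly admissible;*

(b) *$H$ is regular and $\bar y$ is an isolated point of $S$;*

(c) *the solution is global, the connected component $S_0$ of $\bar y$ in $S$ is bounded, and $\nabla_{yy}k(\bar x,y)$ is regular for all $y\in S_0$.*

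*If weak duality also holds, then $(\bar x,\bar y,0)$ is a global optimal solution of both* (P) *and* (D).

**Proof.** By Remark 3.2 we may take $\bar p=0$. It is enough to prove that $\gamma(\bar y)\ge0$ for all $a,b$ satisfying (3.2). Indeed, the choices $a\in C_1$, $b=0$ then give $-\nabla_xk(\bar x,\bar y)\in C_1^\star$. The choices $(a,b)=(\pm\bar x,0)$ and $(0,\pm\bar w)$ give
$$\bar x^{\mathrm T}\nabla_xk(\bar x,\bar y)=\bar y^{\mathrm T}\bar w=0,$$
so that both objectives equal $k(\bar x,\bar y)$.

(a) This case adapts the classical multiplier argument of [1,3]. Apply Lemma 2.2 to (3.1) with $q=0$ and $Z=C_1\times C_2^\star$. Since $s^{\mathrm T}\bar y=0$, the direction $(0,s)$ gives $s^{\mathrm T}H^{-1}s\ge0$. Hence $s=0$ and $\lambda>0$. The direction $(a,b)$ now gives $\gamma(\bar y)\ge0$.

(b) If $\gamma(\bar y)<0$, Lemma 3.1 gives points of $S\setminus\{\bar y\}$ arbitrarily close to $\bar y$.

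(c) The set $S$ is closed, so $S_0$ is compact. Regularity is an open condition on symmetric matrices, because $C_2^\star$ is closed and the unit sphere of $L$ is compact. By Šura-Bura's theorem [10], a compact component of a locally compact Hausdorff space has a neighbourhood base of compact open sets. Thus $S_0$ lies in a compact, relatively open set $V\subseteq S$ on which $\nabla_{yy}k(\bar x,\cdot)$ is regular.

Suppose that $\gamma(\bar y)<0$. Write $W(y)=\nabla_yk(\bar x,y)$, and take $\ell$ as in the proof of Lemma 3.1. Let $y^0$ maximize $\ell(W(y))$ on the nonempty compact set
$$T=\{y\in V:W(y)-\bar w\in C_2^\star,\ \gamma(y)\le\gamma(\bar y)\}.$$
Then $(\bar x,y^0,0)$ is optimal, $\gamma(y^0)<0$, and
$$W(y^0)+b=(W(y^0)-\bar w)+(\bar w+b)\in C_2^\star.$$
So Lemma 3.1 applies at $y^0$ with the same $a$ and $b$. It gives $y\in V$ with $W(y)-W(y^0)\in C_2^\star\setminus\{0\}$ and $\gamma(y)\le\gamma(y^0)$. Then $y\in T$ and $\ell(W(y))>\ell(W(y^0))$, a contradiction.

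The last assertion follows from the equality of the objective values. □

**Corollary 3.1.** *Let $C_2$ be pointed. If the optimal pairs of* (P) *form a bounded set on which $\nabla_{yy}k$ is nonsingular, then strong duality holds at every global optimal solution.*

**Proof.** Combine Theorem 3.2(c) with Remark 2.1. □

**Theorem 3.3** (*Converse duality*). *Let $C_1$ be pointed. Suppose that the $(u,v)$ parts of the global optimal solutions of* (D) *form a bounded set on which $\nabla_{xx}k$ is nonsingular. Then, for every such solution $(\bar u,\bar v,\bar r)$, the point $(\bar u,\bar v,0)$ is feasible for* (P) *and $F(\bar u,\bar v,0)=G(\bar u,\bar v,\bar r)$.*

**Proof.** Apply Corollary 3.1 to $\tilde k(y,x)=-k(x,y)$ with the cones interchanged. □

## 4. The limits of strong duality

We first show that the classes of Hessians in Theorem 3.2(a) and (b) cannot be enlarged by a single matrix, whatever the cones. By Remark 3.2, the only nonsingular matrices that can occur there are the admissible ones. Fix a unit vector $x_0\in C_1$, and note that $x_0\notin C_1^\star$.

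**Theorem 4.1** (*Sharpness for each Hessian*). *Let $H$ be admissible.*

(a) *If $H$ is not strictly admissible, there are a quadratic kernel and a local optimal solution $(\bar x,\bar y,0)$ of* (P), *with $\nabla_{yy}k(\bar x,\bar y)=H$, at which strong duality fails.*

(b) *If $H$ is not regular, there is a cubic kernel with a unique optimal pair $(\bar x,\bar y)$ such that $\nabla_{yy}k(\bar x,\bar y)=H$ and strong duality fails at $(\bar x,\bar y,0)$.*

**Proof.** (a) Take $p_0\ne0$ with $Hp_0\in C_2^\star$ and $p_0^{\mathrm T}Hp_0=0$. By Lemma 2.1(a), $p_0\in C_2$. Choose $c\in\operatorname{int}C_2$ with $c^{\mathrm T}Hp_0=-1$. Put $\tau=-x_0^{\mathrm T}x$ and
$$k(x,y)=\tfrac12(y-p_0-\tau c)^{\mathrm T}H(y-p_0-\tau c)+\tfrac12\tau.$$
The point $(0,p_0,0)$ is feasible and has value $0$.

At any feasible point, let $w=\nabla_yk$ and $\sigma=-p_0^{\mathrm T}w\ge0$. Since $y=H^{-1}w+p_0+\tau c\in C_2$,
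$$0\ge y^{\mathrm T}Hp_0=-\sigma-\tau.$$
Near $(0,p_0)$ we have $0\le\frac12-c^{\mathrm T}w\le1$. Admissibility therefore gives
$$F(x,y,p)\ge-\tfrac12w^{\mathrm T}H^{-1}w+\sigma+\tau\left(\tfrac12-c^{\mathrm T}w\right)\ge\sigma-\sigma\left(\tfrac12-c^{\mathrm T}w\right)\ge0.$$
Thus $(0,p_0,0)$ is locally optimal. However, $-\nabla_xk(0,p_0)=x_0/2\notin C_1^\star$.

(b) Take a nonzero $p_0\in L$ with $Hp_0\in C_2^\star$, and put
$$k(x,y)=\tfrac12y^{\mathrm T}Hy-(p_0^{\mathrm T}y)(\|x\|^2+\|y\|^2)-x_0^{\mathrm T}x.$$
At a feasible point,
$$0=p_0^{\mathrm T}\nabla_yk=y^{\mathrm T}Hp_0-\|p_0\|^2(\|x\|^2+\|y\|^2)-2(p_0^{\mathrm T}y)^2.$$
All three terms on the right are nonpositive, so $x=0$ and $y=0$. There $\nabla_yk=0$ and $\nabla_{yy}k=H$, so $(0,0,0)$ is globally optimal. However, $-\nabla_xk(0,0)=x_0\notin C_1^\star$. □

Theorem 4.1 leaves open the possibility that (D) reaches the primal value at some other point. The next construction excludes this, and also satisfies (ii).

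**Theorem 4.2** (*Positive duality gap*). *Let $m\ge2$ and $C_2\ne R^m$. There is a $C^\infty$ kernel, strongly convex in $x$, with the following properties:*

(a) *$\nabla_{yy}k$ is nonsingular at every feasible point of* (P);

(b) (P) *has a global optimal solution $(\bar x,\bar y,0)$ of value $0$, at which* (ii) *holds for all $p\in R^m$;*

(c) (D) *is feasible, and $G\le-\frac12$ at all its feasible points.*

*If $C_2$ is not pointed, the kernel can be taken real analytic and with a unique optimal pair.*

**Proof.** *Choice of coordinates.* Let $Q=R^2_+$ if $C_2$ is pointed, and $Q=R\times R_+$ otherwise. The assertions are invariant under an invertible linear change of $y$, applied also to $p$, $v$ and $C_2$. We arrange that
$$Q\times\{0\}\subseteq C_2\subseteq Q\times R^{m-2},\qquad Q^\star\times\{0\}\subseteq C_2^\star\subseteq Q^\star\times R^{m-2}.\tag{4.1}$$
The second chain follows from the first by taking polars.

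If $C_2$ is pointed, intersect it with a two-dimensional subspace through an interior point. The intersection is generated by two independent boundary vectors $d_1,d_2$ of $C_2$. Take nonzero linear functionals $\varphi_1,\varphi_2$ that are nonnegative on $C_2$ and vanish at $d_2,d_1$, respectively. They are positive at the interior point, so they can be normalized to satisfy $\varphi_i(d_j)=\delta_{ij}$.

If $C_2$ is not pointed, take $d_1\in L\setminus\{0\}$ and $d_2\in\operatorname{int}C_2$. Since $C_2\ne R^m$, some linear functional $\varphi_2$ is nonnegative on $C_2$ and has $\varphi_2(d_2)=1$. It vanishes at $d_1$. Choose any linear $\varphi_1$ with $\varphi_1(d_j)=\delta_{1j}$.

In both cases, completing $d_1,d_2$ by a basis of $\ker\varphi_1\cap\ker\varphi_2$ gives (4.1). For the remaining coordinates we use
$$E(y)=\sum_{j=3}^m(e^{y_j}-1-y_j).$$
Both $E$ and $y^{\mathrm T}\nabla E-E$ are nonnegative, and they vanish only when $y_j=0$ for all $j\ge3$.

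Two facts will be used in both cases below. First, if $k$ is convex in $x$, then
$$G(u,v,r)\le k(0,v).\tag{4.2}$$
Second, the vector in (ii) is twice the gradient at $p$ of the cubic Taylor term of $k(\bar x,\cdot)$ at $\bar y$.

*Case 1: $C_2$ is pointed.* Let $\alpha(t)=t+1-e^{-t}$. Then $\alpha'>1$, $\alpha''<0$, and $\alpha(t)$ has the sign of $t$. For $t\ge0$,
$$\alpha(t)\le2t\alpha'(t),\qquad \alpha(t)|\alpha''(t)|\le(t+1)e^{-t}\le1<\alpha'(t)^2.\tag{4.3}$$
Choose $\chi\in C^\infty(R)$ with $\chi'>0$ and $\chi>-\frac14$ everywhere, and with $\chi(t)=t$ for $t\ge-\frac18$. Define
$$f(y_1,y_2)=1+\chi(y_1-1)+\chi\big(\alpha(y_1-1)\alpha(y_2)\big),\qquad k=\|x\|^2-f-E.$$
Since $f>\frac12$, (4.2) gives $G\le-\frac12$. The origin is feasible for (D), so (c) holds.

Let $(x,y,p)$ be feasible for (P), and denote partial derivatives of $f$ by subscripts. By (4.1), $y_2\ge0$ and $f_2\ge0$. The latter forces $t=y_1-1\ge0$. Hence, near the point,
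$$f=y_1+\alpha(t)\alpha(y_2).$$
At the point itself $f_{11}\le0$, $f_{22}\le0$ and $f_{12}>0$, while $f_{11}f_{22}<f_{12}^2$ by (4.3). Thus $N=\nabla^2f$ is nonsingular and $N^{-1}$ has nonnegative entries. In particular, (a) holds.

By (4.1), the constraint on $p$ gives $q=N(p_1,p_2)^{\mathrm T}\in R^2_+$. Therefore
$$-p^{\mathrm T}\nabla_{yy}k\,p=q^{\mathrm T}N^{-1}q+\sum_{j\ge3}e^{y_j}p_j^2\ge0.$$
Using (4.3) once more, we obtain
$$F(x,y,p)\ge(1+t)\alpha'(t)\alpha(y_2)+y_2\alpha(t)\alpha'(y_2)-\alpha(t)\alpha(y_2)\ge0.$$

At $\bar x=0$, $\bar y=(1,0,\dots,0)$, we have $\nabla_yk=(-1,0,\dots,0)$. By (4.1), $(\bar x,\bar y,0)$ is feasible, and its value is $0$. The cubic Taylor term there is
$$p_1p_2(p_1+p_2)-\tfrac16\sum_{j\ge3}p_j^3,$$
whose gradient vanishes only at $p=0$. This proves (b).

*Case 2: $C_2$ is not pointed.* Define
$$h(x,y)=(\tanh y_1)\big(\tanh y_2+\|x-x_0\|^2\big)+\tanh(y_1^3)+\tanh(y_2^3),$$
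$$k=\|x\|^2-1-\tfrac18h-E.$$
Then $\nabla_{xx}k=(2-\frac14\tanh y_1)I$, so $k$ is strongly convex in $x$. Since $|h(0,v)|\le4$, (4.2) gives $G\le-\frac12$. The origin is feasible for (D), so (c) holds.

By (4.1), a feasible point of (P) satisfies $y_2\ge0$ and
$$0=\frac{\partial h}{\partial y_1}=\frac{\tanh y_2+\|x-x_0\|^2}{\cosh^2y_1}+\frac{3y_1^2}{\cosh^2(y_1^3)}.$$
Thus $x=x_0$ and $y_1=y_2=0$. At such a point $h=0$, $\nabla_yh=0$, and the Hessian of $h$ in $(y_1,y_2)$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This proves (a).

The first component of the constraint on $p$ gives $p_2=0$, so
$$F(x,y,p)=y^{\mathrm T}\nabla E-E+\tfrac12\sum_{j\ge3}e^{y_j}p_j^2\ge0.$$
Equality requires $y=0$, and it holds at the feasible point $(x_0,0,0)$. Hence $(x_0,0)$ is the unique optimal pair. The cubic Taylor term there is
$$-\tfrac18(p_1^3+p_2^3)-\tfrac16\sum_{j\ge3}p_j^3,$$
whose gradient vanishes only at $p=0$. This proves (b). □

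**Theorem 4.3** (*Classification of cones*). *Fix $C_1$ and $C_2$, and let $k$ range over all $C^\infty$ kernels.*

(a) *Hypotheses* (i) *and* (ii) *imply strong duality at every local optimal solution of* (P) *if and only if $m=1$ or $C_2=R^m$. The same is true with "global" in place of "local".*

(b) *They imply strong duality at global solutions whenever the optimal pair is unique if and only if $C_2$ is pointed or $C_2=R^m$.*

*In the affirmative cases,* (ii) *can be omitted and $k\in C^2$ suffices.*

**Proof.** For $m=1$, the cone $C_2$ is pointed or equals $R$. So Theorem 4.2 gives necessity in both parts. Sufficiency in (b) follows from Theorem 3.2(b) and Remark 2.1.

For sufficiency in (a), put $H=\nabla_{yy}k(\bar x,\bar y)$. If $C_2=R^m$, then $C_2^\star=\{0\}$, so $\bar p=0$ and $H$ is strictly admissible. If $m=1$, then $Hp^2\ne0$ for $p\ne0$, and Remark 3.2 gives the same two conclusions. Theorem 3.2(a) now applies. □

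**Remark 4.1.** The kernels in Theorem 4.2 satisfy weak duality, but they are not concave in $y$, and no bonvexity or pseudobonvexity is claimed for them. They show how far the convexity-free assertion of [5, Theorem 3.2] extends to (P) and (D). They do not contradict that theorem for the pair formulated in [5].

## 5. Examples

Two examples explain the remaining restrictions in Theorem 3.2. In both, $n=1$, $C_1=R_+$ and $t=y_1-1$.

**Example 5.1** (*The role of $p$*). Let $C_2=R^2_+$ and $k=x^2-y_1-ty_2-t^3$. Problem (P) becomes
$$\begin{aligned}
&\text{Minimize}&&x^2+y_1y_2+3t^2+2t^3+3tp_1^2+p_1p_2\\
&\text{subject to}&&x,\ t,\ y_2,\ p_1\ge0,\qquad 6tp_1+p_2\ge0.
\end{aligned}$$
The point $\bar x=0$, $\bar y=(1,0)$, $\bar p=(0,1)$ is locally optimal, the Hessian there is regular, and $S=\{\bar y\}$. Yet $F=0$ and $G(\bar x,\bar y,0)=-1$. So the condition $\bar p=0$ for local solutions is needed in Theorem 3.2(b).

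Moreover, $(\bar x,\bar y)$ is the unique global solution of the first-order problem obtained by fixing $p=0$. Thus Corollary 3.1 is false for the first-order pair of [1,3]. The second-order term is essential to it, although this term vanishes at every optimal solution.

**Example 5.2** (*Regularity on the whole component*). Let $C_2=R^2_+\times R$, $\beta=\max\{2-y_1,0\}^4$ and
$$k=x^2-y_1-ty_2+\tfrac13y_3^3+\tfrac12\beta y_3^2+\max\{y_1-2,0\}^4y_3.$$
The gradient constraint forces $1\le y_1\le2$ and $y_3\in\{0,-\beta\}$. On these two branches $k=x^2-y_1-ty_2+\mu(y_1)$, with $\mu=0$ and $\mu=(2-y_1)^{12}/6$, respectively. In both cases $\mu\ge0$, $\mu'\le0$ and $\mu''\ge0$.

For $y_1<2$, the third row of the constraint on $p$ determines $p_3$. For $y_1=2$, the third row and column of the Hessian vanish. In either case the remaining constraints on $p$ are $p_1\ge0$ and $p_2\ge\mu''p_1$, and
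$$F=x^2+y_1y_2+\mu-y_1\mu'+p_1\left(p_2-\tfrac12\mu''p_1\right)\ge0.$$
The optimal pairs therefore form the bounded segment $x=0$, $y=(y_1,0,0)$, $1\le y_1\le2$. The Hessian is regular on this segment except at the endpoint $y_1=2$. Strong duality fails on the whole segment, since $F=0$ and $G(0,y,0)=-y_1$. Hence regularity in Theorem 3.2(c) cannot, in general, be waived even at one point.
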